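# On the Exact Price of Smooth Feedback in Infinite-Horizon Pendulum Swing-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Yang (2024) showed that the optimal value function of pendulum swing-up is nonsmooth, computed its nonsmooth curve, and distilled it into a small neural network. We determine how well any smooth controller can do on this problem. Consider the damped, torque-limited pendulum, with parameters that allow swing-up from every state, and draw the initial state from a continuous, compactly supported density. Among locally Lipschitz feedback laws whose gain in the angular velocity is at most $L$, the least expected excess cost is $(C_\Gamma+o(1))/L^2$ as $L\to\infty$. The constant $C_\Gamma$ is an explicit integral over the nonsmooth curve, and it is positive whenever the density is positive at the hanging position. In that case the best $L$-Lipschitz policy also loses $\Theta(L^{-2})$. The lower bound does not depend on the architecture or the training method. The matching controller averages optimal torques over randomly displaced copies of optimal trajectories. We do not assume that the value function is piecewise smooth. With the excess cost capped at any fixed level, the same formula holds for a class of single-input systems in every dimension $d\ge2$, including the force-limited cart-pole.

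## 1. Introduction

Pendulum swing-up is the usual first test for a method that learns a controller. It also displays a difficulty common to many nonlinear problems: the optimal controller must choose between swinging left and swinging right, so it jumps.

Han and Yang (2024) proved that the optimal value function is not $C^1$ at the hanging position, and located its spiral nonsmooth curves numerically. They gave a suboptimality certificate based on the Hamilton-Jacobi-Bellman (HJB) residual. They also trained a neural value function, with a smoothness penalty, whose controller swung up the pendulum in their tests. This leaves open how close to optimal a smooth controller can be, and what role the nonsmooth curve plays in the answer.

**Problem Setup.** In units where the mass and length are one, the dynamics and running cost are
$$
\dot\theta=v,\qquad \dot v=g\sin\theta-bv+u,\qquad c=2q_1(1-\cos\theta)+q_2v^2+ru^2, \tag{1}
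$$
with $g,q_1,q_2,r>0$ and $b\ge0$. The torque lies in $\mathbb U=[-u_{\max},u_{\max}]$, where $0<u_{\max}<\infty$. The upright state is $x_{\rm U}=(0,0)$ and the hanging state is $x_{\rm B}=(\pi,0)$.

We work with a larger class of problems. Let $X=(\mathbb R/2\pi\mathbb Z)^a\times\mathbb R^{d-a}$, with $d\ge2$ and $a<d$. Write $v$ for the last coordinate and $B$ for its unit vector, and consider
$$
\dot x=f(x,u)=f_0(x)+Bu,\qquad c(x,u)=q(x)+ru^2,\qquad u\in\mathbb U. \tag{2}
$$
Let $J^*(x)$ be the infimum of $\int_0^\infty c\,dt$ over measurable controls, starting from $x$.

**Assumption 1 (System).** *The functions $f_0$ and $q$ are real analytic, and:*

1. *$f_0(x_{\rm U})=0$, and $(Df_0(x_{\rm U}),B)$ is stabilizable;*
2. *$q(x_{\rm U})=0$, $D^2q(x_{\rm U})\succ0$, and $q$ has a positive lower bound outside each neighborhood of $x_{\rm U}$;*
3. *over bounded intervals of positive or negative time, trajectories starting in a compact set remain in a compact set.*

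The pendulum satisfies this assumption. So does the three-dimensional cart-pole of Han and Yang, once the force is bounded. There we use as coordinates the angle, its conjugate momentum, and the total horizontal momentum. Condition 3 holds because the energy grows at most quadratically in time.

For a locally Lipschitz feedback $k:X\to\mathbb U$, let $J_k(x)$ be its closed-loop cost. Given a density $w$ of initial states and a cap $\Delta\in(0,\infty]$, define the *regret*
$$
\operatorname{Reg}(k)=\int w(x)\min\{J_k(x)-J^*(x),\Delta\}\,dx .
$$

**Assumption 2 (Initial States).** *The density $w$ is continuous, with compact support in $\{J^*<\infty\}$. If $\Delta=\infty$, this support lies in a compact subset of $\{J^*<\infty\}$ that is forward invariant under all controls.*

For the pendulum, $\Delta=\infty$ is allowed whenever $b>0$ and $J^*$ is finite everywhere, because all sufficiently wide bands $\{|v|\le\bar v\}$ are invariant. Finiteness holds if $u_{\max}>2b\sqrt g$. Indeed, the motor can then overcome friction at all energies up to that of $x_{\rm U}$, so it can reach the homoclinic orbit and follow it. This covers the parameters of Han and Yang: $g=9.8$, $b=0.1$, $u_{\max}=2$ and $q_1=q_2=r=1$.

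We say that $k$ has *gain at most $L$* if $|k(x+sB)-k(x)|\le L|s|$ for all $x$ and $s$. For a proportional-derivative controller of the pendulum, this bounds the derivative gain. Every $L$-Lipschitz policy has gain at most $L$. We want to determine
$$
\mathcal R(L)=\inf\{\operatorname{Reg}(k): k \text{ is locally Lipschitz with gain at most } L\}.
$$

### 1.1. Related Work

**Topological Obstructions.** Continuous static feedback cannot globally stabilize a system with a rotational degree of freedom (Bhat and Bernstein, 2000). This fact does not quantify the loss in expected cost, since the failure may be confined to a null set.

**Residual Certificates.** Han and Yang (2024), Jones and Peet (2025), and Liu (2026) bound value errors or suboptimality using pointwise bounds on the HJB residual. Theorem 1 below shows that such a bound cannot be globally small for a $C^1$ function on the weakly actuated pendulum. Jimenez et al. (2026) observe that rounding a kink over a width $\ell$ adds $O(\ell)$ to a sampled residual loss.

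**Smooth Feedback.** The closest work is that of Kunisch and Vásquez-Varas (2023). They prove $L^p$ error bounds for feedback laws and, under Lyapunov-type hypotheses, construct asymptotically optimal smooth feedback for nonsmooth value functions. Their later work (2026) gives approximations that preserve semiconcavity. Barbara, Wang and Manchester (2024) study experimentally how a Lipschitz bound trades performance for robustness, with pendulum swing-up as a main example. We know of no earlier sharp rate or constant for this loss of performance.

**Occupation Measures.** We compare costs through the continuous-time performance difference identity (cf. Kakade and Langford, 2002). Recovering feedback as a ratio of densities goes back to Rantzer (2001), and Korda, Henrion and Jones (2016) use it for near-optimal control. Our averaging step is a Markovian projection in the sense of Gyöngy (1986). It is close to the mollification of continuity equations in Ambrosio, Gigli and Savaré (2005, §8.1), and to noise injection in imitation learning (Laskey et al., 2017).

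**Transition Layers.** The one-dimensional inequality in our lower bound follows the device of Modica and Mortola (1977). Costs that are cubic in a gradient jump also occur for the Aviles-Giga energy (Jin and Kohn, 2000).

### 1.2. Contributions

We prove, under Assumptions 1 and 2, that
$$
\lim_{L\to\infty}L^2\,\mathcal R(L)=C_\Gamma ,
$$
where $C_\Gamma$ is an integral over the set $\Gamma$ on which the optimal torque jumps from $u_-$ to $u_+$. For the pendulum, if these torques are unsaturated, then
$$
C_\Gamma=\frac r{12}\int_\Gamma w\,(u_+-u_-)^3\,|d\theta| .
$$
Equations (3) and (4) give the general formula. Theorem 2 shows that the constant is positive for the pendulum and the cart-pole when $w(x_{\rm B})>0$. Theorem 3 is the lower bound, and Theorem 4 constructs smooth feedback that attains it. The construction needs no description of the junctions or endpoints of $\Gamma$.

**Limitations.** The result is asymptotic. We give no rate for the $o(1)$ term, and the very steep value function observed by Han and Yang under saturation may delay the asymptotic regime. We have not evaluated $C_\Gamma$ numerically. Under a bound on the full Lipschitz constant, we determine the order of the regret but not its constant. Discontinuous controllers, such as those induced by ReLU value networks, are outside the scope of the lower bound.

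## 2. Lower Bounds for Smooth Feedback

Write
$$
H(x,p)=\min_{u\in\mathbb U}\{c(x,u)+p\cdot f(x,u)\},\qquad \hat u(p)=\operatorname{clip}\Big(-\frac{p_v}{2r},-u_{\max},u_{\max}\Big).
$$
The minimum is attained at $\hat u(p)$. A $C^1$ function $J$ has residual $H(x,\nabla J)$ and induces the feedback $\hat u(\nabla J)$. An elementary form of the topological obstruction explains why we study expected cost.

**Theorem 1 (No Uniform Guarantee).** *Consider the pendulum with $u_{\max}<g$. Every continuous feedback has an equilibrium with positive running cost. If also $rg^2\ge2q_1$, then every $C^1$ function $J$ on $\mathbb R^2$ satisfies $\sup_xH(x,\nabla J(x))\ge4q_1$.*

The proof is in Appendix B. At the parameters of Han and Yang, their certificate for $C^1$ functions therefore never applies globally with a residual bound below $4$. The residuals near $10^{-4}$ that they report concern the smooth regions only.

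### 2.1. The Price of the Nonsmooth Curve

By standard arguments, recalled in Appendix A, $J^*$ is locally semiconcave where it is finite. In particular it is locally Lipschitz there, even under saturation.

Let $\Gamma$ be the set of states at which the superdifferential $D^+J^*(x)$ is a segment $[p_-,p_+]$ whose endpoints give different torques $u_\pm=\hat u(p_\pm)$. Label the endpoints so that $u_-<u_+$, and put
$$
j=u_+-u_-,\qquad \beta=(p_--p_+)\cdot B\ge2rj,\qquad \nu=\frac{p_--p_+}{|p_--p_+|}.
$$
The vector $\nu$ is normal to $\Gamma$ and points to the side with gradient $p_+$. Its last component $\nu_v$ is positive.

On the two sides of $\Gamma$, applying the torque $u$ wastes cost at the rates
$$
A_\pm(u)=c(x,u)+p_\pm\cdot f(x,u).
$$
Since $H(x,p_\pm)=0$, we have $A_\pm(u_\pm)=0$ and $A_\pm(u)\ge r(u-u_\pm)^2$ on $\mathbb U$. It follows that
$$
A_-(u)-A_+(u)=\beta(u-u_0)\quad\text{for some }u_0\in(u_-,u_+).
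$$
The torque $u_0$ makes the state slide along $\Gamma$. Set $a_+=u_+-u_0$ and $a_-=u_0-u_-$, and define
$$
\omega(x)=\int_{u_-}^{u_+}\min\{A_-(u),A_+(u)\}\,du=\frac{\beta a_-a_+}{2}-\frac{rj^3}{6}>0, \tag{3}
$$
$$
C_\Gamma=\int_\Gamma w\,\omega\,\nu_v\,d\mathcal H^{d-1}. \tag{4}
$$
To check (3), subtract $r(u-u_-)(u-u_+)$ from the integrand. What remains is a tent function of height $\beta a_-a_+/j$. The integral (4) is finite because $\omega\le C|p_+-p_-|$ and $\nabla J^*$ has locally bounded variation.

For the pendulum, $\nu_v\,d\mathcal H^1=|d\theta|$. If neither torque is saturated, then $\beta=2rj$ and $a_\pm=j/2$, so $\omega=rj^3/12$.

The symmetry that Han and Yang used to find one nonsmooth point forces $\Gamma$ to have positive measure.

**Theorem 2 (Positive Price).** *Let Assumptions 1 and 2 hold. Suppose that $f_0(x_{\rm B})=0$, that $q(x_{\rm B})>0$, and that the problem is invariant under reflection through $x_{\rm B}$ combined with $u\mapsto-u$. If $w(x_{\rm B})>0$, then $C_\Gamma>0$.*

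The proof is in Appendix C. Both the pendulum and the cart-pole have this symmetry at the hanging state.

### 2.2. Lower Bound on the Regret

**Theorem 3 (Lower Bound).** *Under Assumptions 1 and 2, $\liminf_{L\to\infty}L^2\,\mathcal R(L)\ge C_\Gamma$.*

The proof, in Appendix D, uses the gain bound twice. First, the torque needs a layer of width at least $j/L$ to pass from $u_-$ to $u_+$. The rate of waste, integrated across this layer, is at least $(\omega-o(1))/L$. Second, the closed-loop flow has divergence at most $L+O(1)$. It therefore needs time of order $1/L$ to empty the layer of the states that start there.

## 3. A Matching Construction from Optimal Trajectories

### 3.1. Procedure

Rounding each jump of the optimal feedback separately would require us to control the closed-loop flow near every singular point of $\Gamma$. Instead we smooth the distribution of trajectories and read off a feedback afterwards.

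**Displace.** Draw a state $z$ and its optimal control $u_z(t)$. Apply this control from the displaced state $z+\zeta/L$, where $\zeta$ is random with mean zero. Near $x_{\rm U}$, blend the control into the smooth local optimal feedback.

**Average.** Let $k(x)$ be the conditional mean of the applied torque, given that the displaced trajectory is at $x$. The dynamics are affine in $u$, so averaging preserves the flux of trajectories. The cost is convex in $u$, so averaging lowers it.

**Choose the Displacement.** Near most of $\Gamma$, take $\zeta$ close to the mean-zero variable with the two values $a_+B$ and $-a_-B$. This produces a linear ramp of slope $L$ that passes through $u_0$ on $\Gamma$. Near the remaining points with a large jump, use a wide displacement. Everywhere else, use a narrow one.

### 3.2. Results

**Theorem 4 (Matching Upper Bound).** *Let Assumptions 1 and 2 hold. For every $\delta>0$ there is a constant $C_\delta$ with the following property. For all sufficiently large $L$, there is a smooth feedback $k:X\to\mathbb U$ with gain at most $L$, Lipschitz constant at most $C_\delta L$, and*
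$$
\operatorname{Reg}(k)\le\frac{C_\Gamma+\delta}{L^2}.
$$

The proof is in Appendix E. Theorems 3 and 4 together give $L^2\mathcal R(L)\to C_\Gamma$. If $C_\Gamma>0$, they also show that the least regret of an $L$-Lipschitz policy is $\Theta(L^{-2})$.

**Remark (Unsaturated Pendulum).** Without a torque limit, optimal controls satisfy the Euler-Lagrange equation
$$
\ddot u-b\dot u=gu\cos\theta+(q_2\dot v-q_1\sin\theta)/r .
$$
Both $u$ and the right-hand side have $L^2$ norm at most $C\sqrt{J^*(x(0))}$. Solving this linear equation on unit intervals gives $\sup|u|\le C'\sqrt{J^*(x(0))}$. A sufficiently large $u_{\max}$ therefore leaves the optimal trajectories starting near $\operatorname{supp}w$ unchanged. For feedback bounded by such a $u_{\max}$, the theorems hold with $\omega=rj^3/12$.

## 4. Neural Approximation

**Corollary 5 (Value Functions of Bounded Curvature).** *Under Assumptions 1 and 2, as $\Lambda\to\infty$,*
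$$
\inf\big\{\operatorname{Reg}(\hat u(\nabla J)):J\in C^2(X),\ |\partial_v^2J|\le\Lambda\big\}=\frac{4r^2C_\Gamma+o(1)}{\Lambda^2}.
$$

*Proof.* The induced feedback has gain at most $\Lambda/2r$. Conversely, a smooth feedback $k$ is induced by $J(x',v)=-2r\int_0^vk(x',s)\,ds$. Apply Theorems 3 and 4. ∎

**Bounded Weights.** Take a pendulum value network with input $(\sin\theta,\cos\theta,v)$ and two hidden $\tanh$ layers. Suppose that its three weight matrices have operator norm at most $s\ge1$. The chain rule gives $|\partial_v^2J|\le2s^5$, so its regret is at least $(r^2C_\Gamma-o(1))s^{-10}$ as $s\to\infty$. More width, more samples or a different loss cannot improve this bound.

**Training Error and Regret.** Inequality (A2) below shows that the instantaneous waste, averaged over $w$, is at least $(C_\Gamma-o(1))/L$. When $C_\Gamma>0$, any regret bound proportional to this quantity overestimates the best regret by a factor of order at least $L$.

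## 5. Conclusion

We determined the leading term of the least regret of bounded-gain feedback for pendulum swing-up and related single-input problems. It is $C_\Gamma/L^2$, where $C_\Gamma$ is computed from the nonsmooth curve and the costates on its two sides. These are the data that the numerical procedure of Han and Yang approximates. The sharp constant remains open for several inputs and under a bound on the full Lipschitz constant.

## Appendix A. Preliminaries

We use the following facts about a locally semiconcave function $V$ (Cannarsa and Sinestrari, 2004, Chapters 3 and 4; Ambrosio, Fusco and Pallara, 2000, Chapters 2 and 3).

**(S1)** The extreme points of $D^+V(x)$ are limits of gradients, and the directional derivative is $h\mapsto\min_{p\in D^+V(x)}p\cdot h$. Locally, supergradients satisfy $(p-p')\cdot(x-x')\le C|x-x'|^2$. If functions with a common semiconcavity constant converge locally uniformly, their gradients converge almost everywhere.

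**(S2)** The Hessian $D^2V$ is a locally finite measure that vanishes on $\mathcal H^{d-1}$-null sets. The set where $\dim D^+V\ge2$ is $\mathcal H^{d-1}$-null. The set where $D^+V$ is a nondegenerate segment $[p_-,p_+]$ is countably $(d-1)$-rectifiable, with normal $\nu$ parallel to the segment. On this set,
$$
D^2V=-|p_+-p_-|\,\nu\nu^{\mathsf T}\,\mathcal H^{d-1}.
$$

### A.1. The Optimal Value Function

Write $X_s=\{J^*\le s\}$. The next lemma collects standard facts.

**Lemma A1.** *Under Assumption 1, there is $\varepsilon>0$ such that the following hold for every finite $s$.*

*(a) The set $X_{3\varepsilon}$ is a neighborhood of $x_{\rm U}$. On it, $J^*$ is smooth and the only optimal control is the smooth feedback $k^*=\hat u(\nabla J^*)$.*

*(b) The set $X_s$ is compact. Optimal trajectories from $X_s$ exist, and they lie in $X_{\varepsilon/2}$ from some time $T(s)$ on.*

*(c) Each optimal trajectory has a costate $p(t)$ that solves the adjoint equation, equals $\nabla J^*$ near $x_{\rm U}$, and satisfies $u=\hat u(p)$ and $H(x,p)=0$. Let $P(z)$ be the set of initial costates of optimal trajectories from $z$. Then the graph of $P$ over $X_s$ is compact.*

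*(d) For $z\in X_s$ and $p\in P(z)$, there is a smooth function $\Psi\ge J^*$ on a ball around $z$, with $\Psi(z)=J^*(z)$ and $\nabla\Psi(z)=p$. The radius and the bound on the $C^2$ norm depend only on $s$. Hence $\{J^*<\infty\}$ is open, $J^*$ is locally semiconcave there, and $P\subset D^+J^*$.*

*(e) Put $\operatorname{osc}(x)=\operatorname{diam}\hat u(P(x))$. If $\operatorname{osc}(\bar x)>0$ and optimal trajectories $x_n$ from $X_s$ satisfy $x_n(t_n)\to\bar x$, then $t_n\to0$.*

*Proof.* By Lukes (1969), conditions 1 and 2 give an analytic solution $J_0$ of $H(x,\nabla J_0)=0$ near $x_{\rm U}$, with a nondegenerate minimum $J_0(x_{\rm U})=0$. Its feedback $k^*$ is unsaturated and locally stabilizing, and $c+\frac d{dt}J_0=r(u-k^*)^2$ along trajectories. Every trajectory of finite cost accumulates at $x_{\rm U}$. Crossing a fixed annulus around $x_{\rm U}$ costs a fixed positive amount, because the speed there is bounded. So trajectories of small cost stay in the domain of $J_0$, which proves (a).

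A trajectory of cost at most $s+1$ reaches $X_{\varepsilon/2}$ within a time $T(s)$, by condition 2. On $X_s$ the problem thus reduces to one with horizon $T(s)$, terminal set $X_{\varepsilon/2}$ and terminal cost $J_0$. Condition 3, weak compactness of the controls and convexity of $c$ in $u$ give (b).

Fix an optimal control from $z$. Apply it from a nearby state up to time $T(s)$, and add the terminal cost $J_0$. The resulting cost is the function $\Psi$ in (d). Together with (b), this shows that $J^*$ is continuous where it is finite.

The optimal endpoint is interior to $X_{3\varepsilon}$, where $J_0=J^*$. Hence the control is a local minimizer with free endpoint, and Pontryagin's principle holds in normal form. It gives $u=\hat u(p)$ and $p(0)=\nabla\Psi(z)$. The Hamiltonian is constant and vanishes at the endpoint. The costates are uniformly bounded, and limits of optimal extremals are optimal by continuity of $J^*$. This proves (c) and (d).

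For (e), note that $\bar x\notin X_\varepsilon$, so the times $t_n$ are bounded. If a subsequence tended to $t>0$, then $\bar x$ would lie on an optimal trajectory at time $t$. Attaching any optimal continuation from $\bar x$ gives another optimal control, which is continuous by (c). All continuations would then start with the same torque, contradicting $\operatorname{osc}(\bar x)>0$. ∎

Optimal controls are continuous and drive the state to $x_{\rm U}$, so $J^*$ agrees with the value function of Han and Yang. We record two further consequences.

First, $\{\operatorname{osc}>0\}$ lies in $\Gamma$ up to an $\mathcal H^{d-1}$-null set. This follows from (S2), because $\hat u$ is monotone along segments.

Second, $P(x)=\{p_-,p_+\}$ for $x\in\Gamma$. Both endpoints belong to $P(x)$ by (S1) and (c). Interior points do not, because every strict convex combination of $A_-$ and $A_+$ is positive on $\mathbb U$.

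### A.2. Two Tools

Where $J^*$ is differentiable, define
$$
A(x,u)=c(x,u)+\nabla J^*(x)\cdot f(x,u)\ge0 .
$$
The flow of a locally Lipschitz feedback, possibly time dependent, preserves null sets. By Fubini's theorem and the chain rule, almost every initial state therefore satisfies
$$
\int_0^tc\,ds+J^*(x(t))-J^*(x(0))=\int_0^tA(x,u)\,ds \tag{A1}
$$
for as long as the trajectory stays in $\{J^*<\infty\}$.

**Lemma A2.** *Let $L\to\infty$ along a sequence, and let $G_L\ge0$ on $X$ and $h\ge0$ on $\Gamma$ be Borel functions. Suppose that on almost every line parallel to $B$, each point $x\in\Gamma$ satisfies*
$$
\liminf\int_{|y|\le\sqrt L}G_L(x+yB/L)\,dy\ge h(x).
$$
*Then $\liminf L\int G_L\,dx\ge\int_\Gamma h\,\nu_v\,d\mathcal H^{d-1}$.*

*Proof.* On a given line, the intervals of radius $L^{-1/2}$ around finitely many points are eventually disjoint. So $\liminf L\int G_L\,dv$ is at least the sum of $h$ over the points of $\Gamma$ on that line. Integrate over the lines, using Fatou's lemma and the area formula for the projection of $\Gamma$ along $B$. ∎

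## Appendix B. Proof of Theorem 1

For continuous $k$, the function $g\sin\theta+k(\theta,0)$ is positive at $\pi/2$ and negative at $3\pi/2$. Hence there is an equilibrium $x=(\theta,0)$ with $\cos\theta<0$. Its running cost is
$$
2q_1(1-\cos\theta)+rg^2\sin^2\theta=4q_1+(1+\cos\theta)\big(rg^2(1-\cos\theta)-2q_1\big).
$$
The left side is positive, and the right side is at least $4q_1$ when $rg^2\ge2q_1$. If $k=\hat u(\nabla J)$, this cost equals $H(x,\nabla J(x))$, because $f(x,k(x))=0$. ∎

## Appendix C. Proof of Theorem 2

If $p_v=0$, then $H(x_{\rm B},p)=q(x_{\rm B})>0$. By Lemma A1(c), there is thus an open ball $N$ centered at $x_{\rm B}$ on which every $p\in P(x)$ has $p_v\ne0$. Shrink $N$ so that $w>0$ on it.

Let $N_\pm$ be the set of $x\in N$ that have a costate with $\pm p_v<0$. These two sets are closed in $N$, cover $N$, and are exchanged by the reflection.

Suppose that $\mathcal H^{d-1}(N_+\cap N_-)=0$. A closed set of zero $\mathcal H^{d-1}$ measure cannot disconnect a ball, so $N\setminus(N_+\cap N_-)$ is connected. But $N_+$ and $N_-$ split it into two disjoint relatively closed sets, both nonempty by symmetry. This is a contradiction.

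Since $\operatorname{osc}>0$ on $N_+\cap N_-$, we obtain $\mathcal H^{d-1}(\Gamma\cap N)>0$. The integrand of (4) is positive on this set. ∎

## Appendix D. Proof of Theorem 3

We first bound the closed-loop density from below, and then bound the waste across a layer. Take any sequence $L\to\infty$ and any locally Lipschitz feedback laws $k_L$ with gain at most $L$.

**The density cannot decay too fast.** Fix $S>0$ and consider times $t\le S/L$. Near $\operatorname{supp}w$, the closed-loop flow moves points by $O(1/L)$. So $w$ changes along it by at most some $\epsilon_L\to0$. The divergence is at most $L+C$ almost everywhere. By Liouville's formula, which holds for Lipschitz vector fields, the density at time $t$ is at least $e^{-(L+C)t}(w-\epsilon_L)_+$.

By (A1) and $J_{k_L}\ge J^*$, the excess cost of almost every initial state is at least $\int_0^{S/L}A\,dt$. This integral is $O(1/L)$, so it is eventually below the cap. Therefore
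$$
\operatorname{Reg}(k_L)\ge\frac{1-e^{-S}}{L+C}\int(w-\epsilon_L)_+\,A(x,k_L(x))\,dx .
$$
Since $S$ is arbitrary, it remains to prove
$$
\liminf L\int(w-\epsilon_L)_+\,A(x,k_L(x))\,dx\ge C_\Gamma . \tag{A2}
$$

**The waste across a layer.** On almost every line parallel to $B$, the function $J^*$ is differentiable at almost every point. Fix $\bar x\in\Gamma$ on such a line. As $s\to0^\pm$ through points of differentiability, $\nabla J^*(\bar x+sB)\to p_\pm$. Indeed, all limits lie in $P(\bar x)=\{p_-,p_+\}$, and the inequality in (S1) excludes the other endpoint because $\beta>0$.

The functions $y\mapsto k_L(\bar x+yB/L)$ are bounded and $1$-Lipschitz. Pass to a subsequence that realizes the lower limit below and along which they converge locally uniformly to some $\kappa$. Fatou's lemma gives
$$
\liminf\int_{|y|\le\sqrt L}A(\cdot,k_L)(\bar x+yB/L)\,dy\ge\int_{-\infty}^0A_-(\kappa)\,dy+\int_0^\infty A_+(\kappa)\,dy .
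$$
If the right side is finite, then $\kappa(y)\to u_\pm$ as $y\to\pm\infty$. Since $|\kappa'|\le1$, the right side is then at least
$$
\int_{\mathbb R}\min\{A_-(\kappa),A_+(\kappa)\}\,|\kappa'|\,dy\ge\omega(\bar x).
$$
Lemma A2, with $h=w\omega$, now yields (A2). ∎

## Appendix E. Proof of Theorem 4

We define the feedback for general displacements and bound its regret. We then compute its limiting profile at $\Gamma$, choose the displacements, and verify the two estimates.

Fix $\delta\in(0,1)$ and a level $R>3\varepsilon$ that does not depend on $\delta$. If $\Delta<\infty$, require $R>\Delta+\max_{\operatorname{supp}w}J^*$. If $\Delta=\infty$, require $R$ to exceed the maximum of $J^*$ on the invariant set of Assumption 2. Put
$$
T=T(R+2),\qquad W=w+\delta\min\{1,(R+2-J^*)_+\}.
$$
The function $W$ is continuous, is supported in $X_{R+2}$, and is at least $\delta$ on $X_{R+1}$.

### E.1. The Averaged Feedback

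For almost every $z\in X_{R+2}$, we have $P(z)=\{\nabla J^*(z)\}$. The optimal pair $(x_z,u_z)$ is then unique and depends measurably on $z$. Choose a smooth $\chi:X\to[0,1]$ that equals $1$ on $X_\varepsilon$ and $0$ outside $X_{2\varepsilon}$. Let $\psi_{z,t}$ be the flow of the control
$$
\tilde u_z(t,x)=(1-\chi(x))u_z(t)+\chi(x)k^*(x)\in\mathbb U .
$$
Then $\psi_{z,t}(z)=x_z(t)$. The spatial derivatives of $\psi_{z,t}$ and its inverse are bounded on compact sets, uniformly in $z$ and $t\le T$.

Let $Z\in\mathbb R^d$ have density $\gamma(h)\propto e^{-\sqrt{1+|h|^2}}$, so that $|\nabla\gamma|\le\gamma$. A *kernel of width $\lambda$* is the density $\eta$ of
$$
\zeta=\tau B+\lambda Z,
$$
where $\tau$ is a bounded scalar random variable with mean zero, independent of $Z$.

For given $L$, multiply $\gamma$ by a rescaled smooth even cutoff that equals $1$ for $|h|\le\sqrt L$ and $0$ for $|h|\ge2\sqrt L$, and normalize. The resulting truncated kernel $\eta_L$ has mean zero and converges to $\eta$ in $C^1$. With positive constants that depend on the kernel,
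$$
|\nabla\eta_L|\le\eta_L/\lambda+Ce^{-\sqrt L},\qquad \eta_L(h)+|\nabla\eta_L(h)|\le Ce^{-c_0|h|}. \tag{A3}
$$

Take finitely many kernels $\eta_i$, with random vectors $\zeta_i$, and continuous weights $\alpha_i(z)\ge0$ that sum to one. The displaced trajectory $\psi_{z,t}(z+\zeta/L)$, with $\zeta$ drawn from $\sum_i\alpha_i(z)\eta_{i,L}$, has density
$$
\pi_{z,t}(x)=L^d\sum_i\alpha_i(z)\,\eta_{i,L}\big(L(\psi_{z,t}^{-1}(x)-z)\big)\det D\psi_{z,t}^{-1}(x).
$$
Define
$$
\rho(x)=\int\!\!\int_0^TW(z)\pi_{z,t}(x)\,dt\,dz .
$$
Where $\rho>0$, let $\langle\cdot\rangle_x$ be the average over *samples* $(z,t)$ with weight $W(z)\pi_{z,t}(x)/\rho(x)$. Set
$$
\bar k(x)=\langle u_z(t)\rangle_x,\qquad k=(1-\chi)\bar k+\chi k^*,\qquad \operatorname{Var}(x)=\big\langle(\tilde u_z(t,x)-k(x))^2\big\rangle_x .
$$
These functions are smooth. A sample *reaches* $x$ if $\pi_{z,t}(x)>0$, which implies $|x_z(t)-x|=O(L^{-1/2})$.

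Uniformly on compact subsets of $\{W>0\}$, for large $L$,
$$
\rho(x)\ge\frac{c_1}L,\qquad \frac{|\nabla\bar k(x)|}L\le\frac{C_0}{\lambda_x}\big\langle|u_z(t)-\bar k(x)|\big\rangle_x+o(1). \tag{A4}
$$
Here $\lambda_x$ is the least width used by a sample that reaches $x$. The first bound comes from the samples with $|z-x|\le1/L$ and $t\le1/L$, since each $\eta_i$ is positive. The second follows from the first, from (A3), and from
$$
\rho\,\nabla\bar k=\iint W\,(u_z(t)-\bar k)\,\nabla\pi_{z,t}\,dt\,dz .
$$
The constant $C_0$ depends only on the flows. The constant $c_1>0$ and the $o(1)$ term do not depend on the weights.

To obtain a feedback on all of $X$, multiply $k$ by a fixed smooth cutoff that equals $1$ on $X_R$ and is supported in $\{J^*<R+1\}$. We write $\operatorname{Reg}(k)$ for the regret of this feedback. The two cutoffs add only $O(1)$ to the derivative bounds, so it suffices to bound the derivatives of $\bar k$ on $X_{R+1}$. In particular, (A4) gives a Lipschitz constant $O(L)$.

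### E.2. A Bound on the Regret

**Lemma A3.** *For fixed kernels and weights, and a constant $C_1$ independent of them and of $\delta$,*
$$
\limsup_{L\to\infty}L^2\operatorname{Reg}(k)\le\sum_i\int W\alpha_i\Big(C_1\mathbb E|\zeta_i|^2\,dx-\tfrac12\mathbb E\big[\zeta_i^{\mathsf T}D^2J^*(dx)\,\zeta_i\big]\Big)-r\liminf_{L\to\infty}L^2\!\int\rho\operatorname{Var}\,dx .
$$

*Proof.* Let $O=\{\varepsilon<J^*<R\}$. States in $X_\varepsilon$ have no excess cost. For almost every other state in $\operatorname{supp}w$, the capped excess cost is at most the integral of $A$ up to the exit time from $O$. This follows from (A1) in each of three cases:

- If the trajectory exits into $X_\varepsilon$, the integral equals the excess cost.
- If it never exits, the integral is infinite.
- If it exits at level $R$, then $\Delta<\infty$ and the integral exceeds $\Delta$.

The displaced trajectories start with density $W_L=\int W(z)\pi_{z,0}\,dz$, which tends uniformly to $W$. Hence $W_L\ge w$ for large $L$. At time $T$ they all lie in $X_\varepsilon$. Integrating their continuity equations in $t$ and $z$, and using that $f$ is affine in $u$, gives
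$$
\operatorname{div}\big(\rho f(\cdot,k)\big)=W_L\ge w\quad\text{on }O .
$$
Let $\varphi_t$ be the closed-loop flow. While $\varphi_{-t}(x)$ stays in $O$,
$$
-\frac d{dt}\big[\rho(\varphi_{-t}x)\det D\varphi_{-t}(x)\big]\ge w(\varphi_{-t}x)\det D\varphi_{-t}(x).
$$
Integrating in $t$ shows that the closed-loop occupation density, started from $w$ and stopped on leaving $O$, is at most $\rho$. Thus $\operatorname{Reg}(k)\le\int\rho\,A(x,k)\,dx$.

Since $A$ is quadratic in $u$ with leading coefficient $r$,
$$
\int\rho\,A(x,k)\,dx+r\int\rho\operatorname{Var}\,dx=\iiint W\pi_{z,t}\,A(x,\tilde u_z)\,dx\,dt\,dz .
$$
By (A1), the right side equals
$$
\int W(z)\,\mathbb E\big[\Phi_z(z+\zeta/L)-J^*(z+\zeta/L)\big]\,dz,
$$
where $\Phi_z$ is the cost of $\tilde u_z$ up to time $T$ plus the terminal value $J^*$. The functions $\Phi_z$ are uniformly $C^2$ near $z$, and $\Phi_z(z)=J^*(z)$. As $\zeta$ has mean zero,
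$$
\mathbb E\,\Phi_z(z+\zeta/L)\le J^*(z)+C_1\mathbb E|\zeta|^2/L^2 .
$$
Finally, for small $\xi$, Taylor's formula for measures gives
$$
\int(W\alpha_i)(z)\big[J^*(z+\xi)-J^*(z)-\nabla J^*(z)\cdot\xi\big]dz=\int_0^1(1-s)\int(W\alpha_i)(x-s\xi)\,\xi^{\mathsf T}D^2J^*(dx)\,\xi\,ds .
$$
Take $\xi=\zeta/L$ with $\zeta$ drawn from $\eta_{i,L}$, and average. The linear term vanishes, and the lemma follows from the uniform continuity of $W\alpha_i$. ∎

### E.3. The Limiting Profile

Fix $\bar x\in\Gamma$ and a mixture $\eta$ of the kernels, with random vector $\zeta$. Put $\ell(h)=\nu\cdot h/\nu_v$, so that $\ell(B)=1$ and $\ell(f(\bar x,u))=u-u_0$. With $Y=\ell(\zeta)$, define
$$
\phi_+(y)=\frac{\mathbb E(y-Y)_+}{a_+},\qquad \phi_-(y)=\frac{\mathbb E(Y-y)_+}{a_-},\qquad \phi=\phi_++\phi_- ,
$$
$$
\kappa=\frac{u_+\phi_++u_-\phi_-}{\phi}=u_0+\frac y\phi .
$$
The last equality uses $\mathbb EY=0$.

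**Lemma A4.** *Suppose $W(\bar x)>0$. Consider a sequence along which $L\to\infty$ and $x\to\bar x$. The weights may vary along the sequence, but suppose that on the samples reaching $x$ they tend uniformly to the coefficients of $\eta$. Then, along a subsequence, either $\partial_v\bar k(x)/L\to0$, or there is $y\in\mathbb R$ such that*
$$
\frac{\partial_v\bar k(x)}L\to\kappa'(y),\qquad L\rho(x)\operatorname{Var}(x)\to W(\bar x)\,j^2\,\frac{\phi_+\phi_-}{\phi}(y). \tag{A5}
$$
*If $x=\bar x+yB/L$ with $y$ fixed, then (A5) holds for this $y$ along the whole sequence.*

*Proof.* By Lemma A1(e), the samples reaching $x$ have $t\to0$ and $z\to\bar x$, uniformly. Their costates on $[0,t]$ are therefore uniformly close to $p_+$ or to $p_-$. Call them samples of type $+$ and type $-$, and split $\rho=\rho_++\rho_-$ accordingly.

**The limiting interface.** Along a subsequence, the functions $h\mapsto L(J^*(x+h/L)-J^*(x))$ converge locally uniformly to a concave function. By (S1) their gradients converge almost everywhere, and the limits lie in $\{p_-,p_+\}$. After subtracting $p_+\cdot h$, the limit function depends only on $\ell(h)$. By concavity, there is $y\in[-\infty,\infty]$ such that its gradient is $p_+$ where $\ell(h)>-y$ and $p_-$ where $\ell(h)<-y$. If $x=\bar x+yB/L$, the directional derivative in (S1) identifies this $y$.

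**Only short times contribute.** Suppose $y<\infty$. Then there are points $x'$ with $|x'-x|=O(1/L)$ and $\nabla J^*(x')\to p_-$. Let $\Psi$ be the function of Lemma A1(d) at $x'$. The difference $\Psi-J^*$ is nonnegative, is uniformly Lipschitz, and vanishes at $x'$. Along the optimal trajectory of a type $+$ sample, its time derivative is
$$
\nabla\Psi\cdot f+c=A_-(u_+)+o(1)\ge rj^2/2 .
$$
Hence $t\le C(|x_z(t)-x|+1/L)$. Writing $z=x+h/L$ and $t=s/L$, we obtain
$$
s+|h|\le C\big(1+L|x_z(t)-x|\big)\le C'\big(1+L|\psi_{z,t}^{-1}(x)-z|\big).
$$
By (A3), on type $+$ samples both $L^{-d}\pi_{z,t}(x)$ and $L^{-d-1}|\nabla\pi_{z,t}(x)|$ are therefore at most $Ce^{-c_2(s+|h|)}$ for some $c_2>0$. The same holds for type $-$ when $y>-\infty$.

**Passing to the limit.** For fixed $(h,s)$ of type $\pm$, we have
$$
L(\psi_{z,t}^{-1}(x)-z)\to-h-sf(\bar x,u_\pm),\qquad D\psi_{z,t}^{-1}(x)\to I .
$$
If $y$ is finite, dominated convergence gives
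$$
\frac{L\rho_+(x)}{W(\bar x)}\to\int_0^\infty\!\!\int_{\ell(h)>-y}\eta\big(-h-sf(\bar x,u_+)\big)\,dh\,ds=\int_0^\infty\Pr(Y<y-sa_+)\,ds=\phi_+(y).
$$
Replacing $\eta$ by $\partial_v\eta$ shows that the integral of $W\partial_v\pi_{z,t}(x)$ over type $+$ samples tends to $W(\bar x)\phi_+'(y)$. The same statements hold for type $-$. The torques of the two types tend to $u_\pm$, and $\chi=0$ near $\bar x$, so (A5) follows.

If $y=\infty$, dominated convergence gives $L\rho_-(x)\to0$, while $L\rho(x)\ge c_1$. Thus $\langle|u_z(t)-\bar k(x)|\rangle_x\to0$, and (A4) gives the first alternative. The case $y=-\infty$ is symmetric. ∎

### E.4. Choice of the Kernels

The profile $\kappa$ is nondecreasing, because $\phi_+$ increases and $\phi_-$ decreases. Moreover
$$
\kappa'=\frac{1-(\kappa-u_0)\phi'}{\phi},
$$
and $\kappa-u_0\in[-a_-,a_+]$ has the sign of $y$. Hence $0\le\kappa'\le1+\delta$, provided that
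$$
1-s\phi'(y)\le(1+\delta)\phi(y)\quad\text{for all }y\in\mathbb R\text{ and }s\in[-a_-,a_+]\text{ with }sy\ge0. \tag{A6}
$$
Since $\phi$ is linear in the kernel, condition (A6) is preserved under mixtures.

**The wide kernel.** Take $\zeta=MZ$, where $M=2u_{\max}\max\{C_0,2\}$. This kernel satisfies (A6) at every point of $\Gamma$. To see this, shift $Z$ along $B$ to get $\Pr(Y>y+t)\ge e^{-t/M}\Pr(Y>y)$ for $t\ge0$, and likewise for the lower tail. Integrating in $t$ gives
$$
\phi(y)\ge M\Big(\frac{\Pr(Y<y)}{a_+}+\frac{\Pr(Y>y)}{a_-}\Big).
$$
Also $\phi'(y)=\Pr(Y<y)/a_+-\Pr(Y>y)/a_-$. For $y,s\ge0$, we have $\Pr(Y<y)\ge\frac12$ and $M\ge2a_+$, so
$$
\phi(y)\ge1+a_+\Pr(Y>y)/a_-\ge1-s\phi'(y).
$$
The case $y,s\le0$ is symmetric.

**The layer kernels.** Suppose first that $Y$ is exactly the mean-zero variable with values $-a_-$ and $a_+$. Then
$$
\phi(y)=\max\{1,\ y/a_+,\ -y/a_-\},\qquad \mathbb EY^2=a_-a_+ .
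$$
On $[-a_-,a_+]$ we have $\phi_+=(y+a_-)/j$ and $\phi_-=(a_+-y)/j$, so $j^2\int\phi_+\phi_-/\phi\,dy=j^3/6$.

Now move the two values slightly, keeping the mean zero, and add $\lambda\ell(Z)$ with $\lambda$ small. The functions $\phi_\pm$ change uniformly little, the second moment changes little, and $\phi'(0)$ stays close to zero. By convexity, $-s\phi'(y)\le-s\phi'(0)$ whenever $sy\ge0$. A sufficiently small perturbation therefore satisfies (A6) and, by (3),
$$
\frac\beta2\,\mathbb EY^2-rj^2\int_{\mathbb R}\frac{\phi_+\phi_-}\phi\,dy\le\omega+\delta\beta . \tag{A7}
$$

Choose $j_0>0$ so that the part of $\Gamma\cap X_{R+2}$ with $j<j_0$ has $|D^2J^*|$-measure at most $\delta$. On the remaining part, $\beta$, $\nu_v$ and $a_\pm=A_\mp(u_\pm)/\beta$ are bounded above and away from zero. The permitted size of the perturbation is thus uniform there.

Partition this remaining part finely according to the values of $(a_-,a_+)$, and use inner regularity. We obtain a width $\lambda\le\min\{\delta,M\}$, disjoint compact sets $\Gamma_1,\dots,\Gamma_m$ on which $j\ge j_0$, and kernels $\eta_1,\dots,\eta_m$ of width $\lambda$, with two properties:

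- The kernel $\eta_i$ satisfies (A6) and (A7) at every point of $\Gamma_i$.
- The union $\Gamma_0=\bigcup_i\Gamma_i$ satisfies $|D^2J^*|\big((\Gamma\cap X_{R+2})\setminus\Gamma_0\big)\le2\delta$.

**The narrow kernel and the weights.** The narrow kernel is that of $\zeta=\lambda Z$. Put
$$
\sigma=\min\{j_0,\lambda/C_0\},\qquad \Sigma=\{x\in X_{R+2}:\operatorname{osc}(x)\ge\sigma\}.
$$
The set $\Sigma$ is compact and contains $\Gamma_0$. It lies in $\Gamma$ up to an $\mathcal H^{d-1}$-null set. Hence it is Lebesgue null, and $|D^2J^*|(\Sigma\setminus\Gamma_0)\le2\delta$. For a large integer $n$, set
$$
\alpha_i=\big(1-n\operatorname{dist}(\cdot,\Gamma_i)\big)_+,\qquad \alpha_{\rm narrow}=\min\big\{1,\ (n\operatorname{dist}(\cdot,\Sigma)-1)_+\big\}.
$$
At each point at most one of these is positive. Give the remaining weight to the wide kernel.

### E.5. Verification of the Gain

We claim that, for all sufficiently large $n$,
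$$
\limsup_{L\to\infty}\ \max_{X_{R+1}}|\partial_v\bar k|/L\le1+2\delta . \tag{A8}
$$
Suppose that (A8) fails for some $n$. Then there are $L\to\infty$ and points $x\to\bar x_n\in X_{R+1}$ with $|\partial_v\bar k(x)|>(1+2\delta)L$.

If $\bar x_n\notin\Sigma$, the torques of the samples reaching $x$ differ by at most $\sigma+o(1)$, by Lemma A1(c). Then (A4) gives $|\nabla\bar k(x)|/L\le C_0\sigma/\lambda+o(1)\le1+o(1)$, which is impossible.

So $\bar x_n\in\Sigma$. By Lemma A1(e), the samples reaching $x$ then have $z\to\bar x_n$. If $\operatorname{dist}(\bar x_n,\Gamma_0)>1/n$, they eventually use only the wide kernel. Then (A4) gives the bound $2u_{\max}C_0/M+o(1)\le1+o(1)$, which is again impossible. Hence $\operatorname{dist}(\bar x_n,\Gamma_0)\le1/n$.

Now suppose that (A8) fails for infinitely many $n$. For each of them, choose a violating pair $(L,x)$ with $L\ge n$, such that $x$ and the starting points of all samples reaching $x$ lie within $n^{-2}$ of $\bar x_n$. The weights vary by $O(1/n)$ over these samples, and the narrow weight vanishes on them.

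Along a subsequence, $\bar x_n\to\bar x\in\Gamma_i$ for some $i$, and the weights converge to those of a mixture of $\eta_i$ and the wide kernel. This mixture satisfies (A6) at $\bar x$. By Lemma A4, $|\partial_v\bar k(x)|/L$ has a subsequential limit of at most $1+\delta$. This contradiction proves (A8).

### E.6. Verification of the Regret

Fix $n$. On $\Gamma_i$ we have $\alpha_i=1$. So (A5), Fatou's lemma and Lemma A2, applied with $G_L=L\rho\operatorname{Var}$, give
$$
\liminf_{L\to\infty}L^2\int\rho\operatorname{Var}\,dx\ge\sum_{i=1}^m\int_{\Gamma_i}Wj^2\Big(\int_{\mathbb R}\frac{\phi_+\phi_-}\phi\,dy\Big)\nu_v\,d\mathcal H^{d-1}.
$$
The right side does not depend on $n$.

As $n\to\infty$, the layer, wide and narrow weights tend pointwise to the indicator functions of $\Gamma_i$, $\Sigma\setminus\Gamma_0$ and $X\setminus\Sigma$, respectively. Apply dominated convergence to the sum in Lemma A3. From now on, $C$ is independent of $\delta$.

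In the limit, the wide kernel contributes at most $CM^2\delta$, and $M$ does not depend on $\delta$. The narrow kernel contributes at most $C\lambda^2\le C\delta$. By (S2) and the identity $|p_+-p_-|\nu_v=\beta$, the kernel $\eta_i$ contributes
$$
\int_{\Gamma_i}W\,\frac\beta2\,\mathbb EY^2\,\nu_v\,d\mathcal H^{d-1}.
$$
Combine these estimates with (A7) and $W\le w+\delta$. For all sufficiently large $n$, we get
$$
\limsup_{L\to\infty}L^2\operatorname{Reg}(k)\le\int_{\Gamma_0}W(\omega+\delta\beta)\,\nu_v\,d\mathcal H^{d-1}+C\delta\le C_\Gamma+C'\delta ,
$$
with $C'$ independent of $\delta$.

Fix such an $n$ for which (A8) also holds. For all large $L$, the feedback then has gain at most $(1+3\delta)L$ and Lipschitz constant $O(L)$. Replacing $L$ by $L/(1+3\delta)$, and starting from a sufficiently small $\delta$, proves Theorem 4. ∎
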